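# Sharp Thresholds for the Global Convergence of an Adaptive Multi-step Levenberg-Marquardt Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The adaptive multi-step Levenberg-Marquardt (LM) method of Zeng and Zhou keeps one Jacobian and one parameter $\lambda=\mu\|J^TF\|^\delta$, $\delta\in(0,1]$, for up to $t$ steps. For a bounded and Lipschitz continuous Jacobian, it is known to satisfy $\liminf\|J_k^TF_k\|=0$. We determine how far this can be strengthened under the same assumptions, with zero stopping tolerance. Let $t\ge2$ and $\delta_j=2^j/(3\cdot2^{j-1}-1)$. The full limit $\|J_k^TF_k\|\to0$ is guaranteed if and only if $\delta<\delta_{t-1}$. For every other $\delta$ we construct a $C^\infty$ system in two unknowns on which the iterates are bounded, every step achieves at least its predicted reduction, and an accumulation point is not stationary. We also find the worst-case total number of iterates with $\|J_k^TF_k\|>\epsilon$, for small $\epsilon$, over problems whose constants have a fixed, sufficiently large bound. It has exact order $\epsilon^{-p}$ with an explicit $p\in(2,6]$ if $\delta\le\delta_t$, and it is infinite if $\delta>\delta_t$.**

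***Index Terms*—adaptive multi-step LM method, Jacobian reuse, global convergence, counterexample, lower bound.**

## I. Introduction

Let $F:R^n\to R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1}$$

has a solution. We use the Euclidean norm and the induced matrix norm. We write $\Phi=\|F\|^2$ and $g=J^TF=\frac12\nabla\Phi$. A subscript $k$ denotes evaluation at the iterate $x_k$, and $x$ is called stationary if $g(x)=0$.

A multi-step LM method for (1) takes trial steps

$$d_k=-(G_k^TG_k+\lambda_kI)^{-1}G_k^TF_k, \tag{2}$$

where $G_k$ is the Jacobian evaluated most recently. This paper studies how the reuse of $G_k$ affects global convergence.

### A. Related Works

Multi-step LM methods were developed by Fan [6] and made adaptive by Fan, Huang and Pan [7], with a parameter proportional to a power of $\|F\|$. Behling, Gonçalves and Santos [2] analysed a single-step method with the parameter $\|g\|^\delta$. Zeng and Zhou [14] combined Jacobian reuse with this gradient-based choice. Their global result [14, Theorem 2.1] is

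$$\liminf_{k\to\infty}\|g_k\|=0 \tag{3}$$

for every $\delta\in(0,1]$ and every cap $t$ on the number of steps per Jacobian. We know of no stronger global result for this method.

For classical trust region methods, the passage from (3) to a full limit is well understood. Results of the form (3) go back to Powell [10]. The full limit holds when each accepted step must achieve a fixed positive fraction of its predicted reduction [5]. Yuan [13] showed by example that it can fail when any reduction is accepted. Rieussec and Bastin [11] give a recent analysis of general radius updates. Mascarenhas [9] constructed examples of divergence for BFGS and Gauss-Newton methods with line searches.

Complexity bounds for LM methods [3], [12] concern the first iterate with $\|g_k\|\le\epsilon$. They are of order $\epsilon^{-2}$, up to a logarithm. Our constructions prescribe the iterates first and then fit a function to them, as in [4], [9]. The use of Hermite interpolation in Section IV follows Cartis, Gould and Toint [4].

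### B. Motivation

The method of [14] is monotone and demands a positive fraction of the predicted reduction. One would therefore expect (3) to improve to $g_k\to0$. We show that this depends on $\delta$ and $t$.

The reason is that a small gradient makes $\lambda$ small even when the residual is large. With $G$ and $\lambda$ frozen, a step of length $h$ leaves a linearization error of order $h^2$. Formula (2) can turn this error into a step of length $h^2/\sqrt\lambda$. The effect compounds until the Jacobian is renewed, and the ratio test need not detect it. The resulting thresholds and exponents are, for $j\ge1$,

$$\delta_j=\frac{2^j}{3\cdot2^{j-1}-1},\qquad \beta_j=\min\Big\{1-\delta,\;2^{j-1}\Big(1-\frac{\delta}{\delta_j}\Big)\Big\}. \tag{4}$$

The thresholds $1,\frac45,\frac8{11},\frac{16}{23},\dots$ decrease to $\frac23$, and $\beta_j>0$ exactly when $\delta<\delta_j$. If $\delta\le\frac23$, every $\beta_j$ equals $1-\delta$. If $\delta>\frac23$, the $\beta_j$ decrease strictly and

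$$\beta_1=1-\delta,\qquad \beta_{j+1}=2\beta_j-\delta/2. \tag{5}$$

Table I summarizes our results. The last column is the worst case over the class $\mathcal P(K)$ defined in Section IV, for large fixed $K$ and small $\epsilon$. It counts all iterates with a large gradient, including those that come after the first iterate with a small one.

TABLE I. GUARANTEES FOR $t\ge2$ AND A BOUNDED LIPSCHITZ JACOBIAN

| Exponent | Is $g_k\to0$ guaranteed? | Iterates with gradient norm above $\epsilon$ |
|---|---|---|
| $0<\delta\le\delta_t$ | yes | $\Theta(\epsilon^{-2-\delta/\beta_{t-1}})$ |
| $\delta_t<\delta<\delta_{t-1}$ | yes | finite in each run, with no uniform bound |
| $\delta_{t-1}\le\delta\le1$ | no | can be infinite in a single run |

Section II states the algorithm and proves the convergence guarantees. Section III constructs the counterexample. Section IV gives matching bounds on the number of iterates with a large gradient, and Section V concludes.

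## II. The adaptive multi-step LM algorithm and its global convergence

Define

$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+G_kd_k\|^2,$$

and $r_k=Ared_k/Pred_k$. With zero stopping tolerance, the method of [14] is as follows.

**Algorithm 1.**

Step 0. Choose $x_1$, $m_1>1>m_2>0$, $\mu_1\ge\mu_0>0$, $\delta\in(0,1]$, $0<p_0<p_1<p_2<p_3<1$ and an integer $t\ge1$. Put $k=s=1$, $G_1=J_1$ and $\lambda_1=\mu_1\|g_1\|^\delta$.

Step 1. Stop if $G_k^TF_k=0$. Otherwise compute $d_k$ from (2).

Step 2. Put $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise. Put

$$\mu_{k+1}=\begin{cases}m_1\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_3,\\ \max\{m_2\mu_k,\mu_0\},& r_k>p_3.\end{cases}$$

Step 3. If $r_k\ge p_2$ and $s<t$, put $G_{k+1}=G_k$, $\lambda_{k+1}=\lambda_k$ and $s:=s+1$. Otherwise put $G_{k+1}=J_{k+1}$, $\lambda_{k+1}=\mu_{k+1}\|g_{k+1}\|^\delta$ and $s:=1$.

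Step 4. Increase $k$ by one and return to Step 1.

The listing in [14] also displays the formula for $\lambda_k$ in its Step 1. We follow its update rules (15)–(16) and its equation (18), on which its analysis rests. Thus $\lambda$ is frozen together with $G$, and $s$ is reset whenever they are renewed.

Let $k_1<k_2<\cdots$ be the iterations with $s=1$. The iterations $k_i\le k<k_{i+1}$ form the $i$th *cycle*, and $k-k_i\in\{0,\dots,t-1\}$ is the *age* of $x_k$. Put $\omega_i=\|g_{k_i}\|$. When one cycle is under discussion, we abbreviate $\omega=\omega_i$ and $\lambda=\lambda_{k_i}$. We also write $z_l$ for the sum of its first $l$ trial steps, with $z_0=0$.

Only the last step of a cycle can have $r_k<p_2$. Hence the iterate of age $l$ is $x_{k_i}+z_l$, and

$$\lambda_{k_i}\ge\mu_0\omega_i^\delta,\qquad \mu_{k_{i+1}}\le m_1\mu_{k_i}. \tag{6}$$

We use the hypotheses of [14, Theorem 2.1], written with a single constant.

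**Assumption 2.1.** There is $K\ge1$ such that $\|F_1\|\le K$ and, for all $x,y\in R^n$,

$$\|J(x)\|\le K,\qquad \|J(x)-J(y)\|\le K\|x-y\|.$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and the parameters of the algorithm. By (2),

$$Pred_k=\|G_kd_k\|^2+2\lambda_k\|d_k\|^2\ge\frac{\|G_k^TF_k\|^2}{K^2+\lambda_k}. \tag{7}$$

Therefore $\Phi_k$ is nonincreasing, and

$$\|g_k\|\le K^2,\qquad \|g_k-g_{k'}\|\le2K^2\|x_k-x_{k'}\|. \tag{8}$$

If a cycle contains an iterate of age $l$, then (7) and the Cauchy-Schwarz inequality give

$$\Phi_{k_i}-\Phi_{k_i+l}\ge\frac{2p_2}{t}\lambda\|z_l\|^2. \tag{9}$$

The first lemma bounds the distance travelled with one Jacobian.

**Lemma 2.1:** Let Assumption 2.1 hold, let $1\le j\le t$, and put $N=2^{j-1}$. In every cycle, each $z_l$ with $l\le j$ that is defined satisfies

$$\|z_l\|\le C\Big(\frac\omega\lambda+\frac{\omega^N}{\lambda^{(3N-1)/2}}\Big)\le C\omega^{\beta_j}. \tag{10}$$

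*Proof:* Write $G=J_{k_i}$, $S=(G^TG+\lambda I)^{-1}$ and $F(x_{k_i}+z_l)=F_{k_i}+Gz_l+R_l$, where $\|R_l\|\le K\|z_l\|^2/2$. Then

$$z_{l+1}=\lambda Sz_l-Sg_{k_i}-SG^TR_l.$$

The singular value decomposition of $G$ gives $\|S\|\le1/\lambda$ and $\|SG^T\|\le1/(2\sqrt\lambda)$. With $u_l=\|z_l\|/\sqrt\lambda$ and $u=\omega/\lambda^{3/2}$, we obtain

$$u_1\le u,\qquad u_{l+1}\le u_l+u+\tfrac K4u_l^2.$$

Note that $u^a\le u+u^b$ whenever $1\le a\le b$. Induction therefore gives $u_l\le C(u+u^{2^{l-1}})\le C(u+u^N)$ for $1\le l\le j$, which is the first inequality. The second follows from (4), (6) and $\omega\le K^2$, since $N-\delta(3N-1)/2=N(1-\delta/\delta_j)$. ∎

**Lemma 2.2:** Under Assumption 2.1, every cycle with $\lambda\ge1$ satisfies $\|z_l\|\le C\omega/\lambda$. Moreover, there is $\Lambda\ge K^2$, depending only on $K$ and the parameters, such that $r_k>p_3$ throughout every cycle with $\lambda\ge\Lambda$.

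*Proof:* If $\lambda\ge1$, then $u\le K^2$ in the preceding proof. This gives the first claim, and also $\|d_k\|\le C\omega/\lambda$.

Let $k=k_i+l$. For large $\Lambda$ we have $\|G_k^TF_k-g_{k_i}\|\le K^2\|z_l\|\le\omega/2$. Hence $Pred_k\ge\omega^2/(8\lambda)$ by (7). Moreover,

$$\|F(x_k+d_k)-F_k-G_kd_k\|\le K(\|z_l\|+\|d_k\|)\|d_k\|\le C\omega^2/\lambda^2.$$

Since $\|F_k+G_kd_k\|\le K$ and $\omega/\lambda\le K^2$, it follows that $|Ared_k-Pred_k|\le C\omega^2/\lambda^2$. Thus $|r_k-1|\le C/\lambda$, which is less than $1-p_3$ for large $\Lambda$. ∎

**Theorem 2.1:** Let Assumption 2.1 hold, and suppose that Algorithm 1 generates an infinite sequence.

(a) For all $\delta$ and $t$, we have $\omega_i\to0$.

(b) If $\delta<\delta_j$, then $g_k\to0$ along the iterates of age at most $j$. In particular, $g_k\to0$ if $t=1$ or $\delta<\delta_{t-1}$.

(c) If $F$ is real analytic and $\{x_k\}$ is bounded, then $g_k\to0$ for all $\delta$ and $t$.

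*Proof:* (a) Fix $\epsilon>0$. Let $\mathcal I$ be the set of cycles with $\omega_i\ge\epsilon$ whose first step is accepted. By (7),

$$\sum_{i\in\mathcal I}\frac{p_0\epsilon^2}{K^2+\lambda_{k_i}}\le K^2. \tag{11}$$

Hence $\lambda_{k_i}\ge\Lambda$ for all but finitely many $i\in\mathcal I$, and $\sum_{i\in\mathcal I}1/\lambda_{k_i}<\infty$. A cycle whose first step is rejected does not move the iterate. Lemma 2.2 and (8) now give

$$\sum_{i:\ \omega_i\ge\epsilon}|\omega_{i+1}-\omega_i|<\infty. \tag{12}$$

Suppose that $\omega_i\ge\epsilon$ for all large $i$. By Lemma 2.2, $\mu$ can then increase only in cycles with $\mu_{k_i}<\Lambda\epsilon^{-\delta}$. By (6) and (8), both $\mu_{k_i}$ and $\lambda_{k_i}$ are bounded, so (11) shows that $\mathcal I$ is finite. All late steps are therefore rejected. This forces $\mu_k\to\infty$, a contradiction.

Thus $\omega_i<\epsilon$ infinitely often. If $\omega_i\ge2\epsilon$, the passage to the next cycle with gradient norm below $\epsilon$ contributes at least $\epsilon$ to the tail of (12). This is impossible for large $i$. Since $\epsilon$ is arbitrary, (a) follows.

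(b) We may assume $j\le t$. By (8) and (10), an iterate of age at most $j$ in cycle $i$ satisfies $\|g_k\|\le\omega_i+C\omega_i^{\beta_j}$. Here $\beta_j>0$, so (a) applies.

(c) Let $\Phi_*=\lim\Phi_k$. The Łojasiewicz gradient inequality [8] (see also [1]), together with a finite covering, gives the following statement. For a compact set containing the iterates, there are $c_0>0$ and $\theta\in(0,1)$ such that $\|g(x)\|\ge c_0|\Phi(x)-\Phi_*|^\theta$ at all points of that set where $|\Phi(x)-\Phi_*|$ is small enough.

By (6) and (9), the iterates of a late cycle then satisfy

$$\|z_l\|^2\le Cc_0^{-\delta}(\Phi_{k_i}-\Phi_*)^{1-\theta\delta}.$$

The right side tends to zero, and the claim follows from (a) and (8). ∎

## III. A smooth example with a non-stationary accumulation point

We now show that Theorem 2.1(b) is sharp for every age, including at the endpoint $\delta=\delta_j$. The example also shows that analyticity in Theorem 2.1(c) cannot be replaced by $C^\infty$ smoothness.

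Throughout this section, $t\ge2$ and $\delta_{t-1}\le\delta\le1$. Let $j\le t-1$ be the least index with $\delta\ge\delta_j$, and put $\ell=\min\{1,1/(4\mu_1)\}$.

We first study a scalar recursion, which will describe the first $j$ steps of a cycle. For positive $B,\eta,\mu,\omega$ and for $\sigma\ge0$, define near $z=0$

$$\hat H(z)=Bz^2-\sigma z,\qquad \hat P(z)=\sqrt{1+\eta-2\omega z-\eta z^2-\hat H(z)^2}.$$

Put $\lambda=\mu\omega^\delta$ and $D=\omega^2/(1+\eta)+\sigma^2+\lambda$. The recursion is

$$z_0=0,\qquad z_{l+1}=z_l+\frac1D\Big(\omega\frac{\hat P(z_l)}{\hat P(0)}+\sigma\hat H(z_l)\Big). \tag{13}$$

**Lemma 3.1:** There is $A>0$, depending only on the parameters of the algorithm, with the following property. Fix $B\ge A$, $\eta\in(0,1)$, $\mu\in[\mu_0,\mu_1]$ and $L\in[\ell,2\ell]$. For all small $\omega>0$, one can choose $\sigma>0$ so that (13) is well defined up to $z_j$ and

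$$0=z_0<z_1<\dots<z_j=L.$$

With this choice, $z_{j-1}$, $\sigma$, $\omega/\sigma$ and $D/\sigma$ tend to zero as $\omega\to0$.

*Proof:* Since $\omega\le\lambda/\mu_0$ for $\omega\le1$, the last two limits follow once $\sigma\to0$ and $\lambda/\sigma\to0$. We distinguish two cases.

Case 1: $j=1$. Then $\delta=1$ and $z_1=\omega/D$. We obtain $z_1=L$ by taking

$$\sigma^2=(1/L-\mu)\omega-\omega^2/(1+\eta).$$

As $1/L\ge2\mu_1$, both $\sigma$ and $\lambda/\sigma$ are of order $\sqrt\omega$.

Case 2: $j\ge2$. Then $\frac23<\delta<1$ and $\beta_{j-1}>0\ge\beta_j$. Let $\sigma$ range over $[0,\sqrt\lambda]$. The following estimates hold for small $\omega$, uniformly in $\sigma$.

We have $\lambda\le D\le3\lambda$. Since $\delta>\frac23$,

$$\omega/\lambda\ge z_1\ge\omega/(3\lambda)\ge2\sqrt\lambda/B.$$

Hence $Bz^2/2\le\hat H(z)\le Bz^2$ for $z\ge z_1$.

Suppose that $1\le l\le j-1$ and $z_1\le z_l=O(\omega^{\beta_l})$, as is true for $l=1$. Then $z_l\to0$, so $\hat P(z_l)$ is defined and $\frac12\le\hat P(z_l)/\hat P(0)\le2$. Therefore

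$$z_l+\frac{B\sigma z_l^2}{6\lambda}<z_{l+1}\le z_l+\frac{2\omega+B\sigma z_l^2}{\lambda}. \tag{14}$$

By (5), $z_{l+1}=O(\omega^{\beta_{l+1}})$. By induction, $z_0,\dots,z_j$ are defined, form an increasing sequence and depend continuously on $\sigma$. Also $z_{j-1}\to0$.

For $\sigma=0$, (14) gives $z_j\le2j\omega/\lambda\to0$.

For $\sigma=\sqrt\lambda$, the numbers $w_l=Bz_l/(6\sqrt\lambda)$ satisfy $w_{l+1}\ge w_l^2$ and $w_1\ge B\omega/(18\lambda^{3/2})$. With $N=2^{j-1}\ge2$, this gives

$$z_j\ge6\cdot18^{-N}B^{N-1}\mu^{-(3N-1)/2}\omega^{\beta_j}.$$

Since $\beta_j\le0$, the right side exceeds $2\ell$ for all $\omega\le1$ if $A$ is large enough.

The intermediate value theorem now provides $\sigma\in(0,\sqrt\lambda)$ with $z_j=L$. For this $\sigma$, (14) yields

$$L-z_{j-1}-2\omega/\lambda\le Bz_{j-1}^2\,\sigma/\lambda.$$

The left side tends to $L$, so $\lambda/\sigma=O(z_{j-1}^2)\to0$. ∎

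**Theorem 3.1:** Let $t\ge2$ and $\delta_{t-1}\le\delta\le1$, and let the other parameters of Algorithm 1 be arbitrary. Let $j$ be the least index with $\delta\ge\delta_j$. There are a compactly supported $C^\infty$ map $F:R^2\to R^2$ and a starting point such that:

(a) the sequence $\{x_k\}$ is infinite and bounded;

(b) $r_k\ge1$ for every $k$, so every cycle has $t$ steps;

(c) $g_k=(0,1)^T$ at every iterate of age at least $j$.

In particular, (1) is solvable, Assumption 2.1 holds for some $K$, and $\{x_k\}$ has a non-stationary accumulation point.

*Proof:* We construct $F=(P,H)^T$ with $P=\sqrt{f-H^2}$, so that $\Phi=f$ near the iterates.

*The path.* Put $q=t-j+1\ge2$. Let $a_i=(2^{-i}\ell,0)^T$ for odd $i$, and $a_i=(2^{-i}\ell,q\ell)^T$ for even $i$. Cycle $i$ will run along the segment from $a_i$ to $a_{i+1}$. Let $e_i$ be its unit direction, and put

$$L_i=\|a_{i+1}-a_i\|/q\in[\ell,2\ell],\qquad b_{i,l}=a_i+lL_ie_i\quad(0\le l\le q).$$

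Let $\rho_i=2^{-i-3}\ell/q$. From $b_{i,l}$ to $b_{i,l+1}$ the first coordinate decreases by $4\rho_i$. Hence the closed discs of radius $\rho_i$ about the points $b_{i,l}$, for $i\ge1$ and $0\le l\le q-1$, are pairwise disjoint.

Fix a smooth $\chi:R^2\to[0,1]$ that equals 1 near the origin and is supported in the unit disc. Put

$$\chi_{i,l}(x)=\chi\big((x-b_{i,l})/\rho_i\big),\qquad \zeta_i(x)=e_i^T(x-a_i).$$

*The background functions.* Let $y$ denote the second coordinate. Choose smooth functions $f^0(y)$ and $H^0(y)$ with $|f^0-1|\le\frac18$ and $|H^0|\le\frac18$, such that

- $f^0=1$ and $H^0=4A(y-y_*)^2$ near each $y_*\in\{0,q\ell\}$;
- $f^0=1+2(y-y_*)$ and $H^0=0$ near each $y_*\in\{\ell,\dots,(q-1)\ell\}$.

For small $z$, the value of $H^0$ at $a_i+ze_i$ is $B_iz^2$, where $B_i=4A\ell^2/L_i^2\ge A$.

*The data of cycle $i$.* Put

$$\eta_i=2^{-i^2-3},\qquad \tau_i=(\eta_i-\eta_{i+1})/q,\qquad \bar\mu_i=\max\{m_2^{t(i-1)}\mu_1,\mu_0\}. \tag{15}$$

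Apply Lemma 3.1 with $(B,\eta,\mu,L)=(B_i,\eta_i,\bar\mu_i,L_i)$. Denote the resulting quantities by $\omega_i,\sigma_i,D_i$ and $z_{i,l}$. By that lemma, we can fix $\omega_i$ so small that the following hold.

(i) At the points $a_i+z_{i,l}e_i$ with $l\le j-1$, we have $\chi_{i,0}=1$, $f^0=1$ and $H^0=B_iz_{i,l}^2$.

(ii) Each of $\omega_i$, $\sigma_i$ and $2D_i$ is at most $\eta_i$.

(iii) Both $\omega_i$ and $D_iL_i$ are less than $\sigma_i\eta_i$.

(iv) $2\omega_iz_{i,j-1}+\eta_iz_{i,j-1}^2+2D_iL_i^2\le\tau_i$.

These choices are made independently for different $i$. For $1\le l\le q-1$, choose $v_{i,l}\in[-\eta_i,\eta_i]$ with

$$\omega_i\sqrt{\frac{1+\eta_i-l\tau_i-v_{i,l}^2}{1+\eta_i}}+\sigma_iv_{i,l}=D_iL_i. \tag{16}$$

Such a number exists because, by (iii), the left side is negative at $-\eta_i$ and exceeds $D_iL_i$ at $\eta_i$.

*The map.* Define

$$f=f^0+\sum_{i\ge1}\Big[(\eta_i-2\omega_i\zeta_i-\eta_i\zeta_i^2)\chi_{i,0}+\sum_{l=1}^{q-1}(\eta_i-l\tau_i)\chi_{i,l}\Big],$$

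$$H=H^0+\sum_{i\ge1}\Big[-\sigma_i\zeta_i\chi_{i,0}+\sum_{l=1}^{q-1}v_{i,l}\chi_{i,l}\Big].$$

For each fixed $m$, the derivatives of order $m$ of the $i$th brackets are $O(\eta_i\rho_i^{-m})=O(2^{-i^2+mi})$. Both series therefore converge uniformly with all their derivatives, and $f,H\in C^\infty$.

The discs are disjoint and $\rho_i\le1$, so $|f-f^0|\le\frac14$ and $|H-H^0|\le\frac1{16}$. Hence $f-H^2\ge\frac12$, and $P=\sqrt{f-H^2}$ is smooth. Let $F$ be $(P,H)^T$ multiplied by a smooth, compactly supported function that equals 1 near $[0,\ell]\times[0,q\ell]$. Take $x_1=a_1$.

*The run.* Suppose that cycle $i$ starts at $a_i$ with $\mu_{k_i}=\bar\mu_i$, as is true for $i=1$. We have $H(a_i)=0$, $\nabla H(a_i)=-\sigma_ie_i$ and $\nabla f(a_i)=-2\omega_ie_i$. Thus

$$J(a_i)=-\begin{pmatrix}\omega_i/\sqrt{1+\eta_i}\\ \sigma_i\end{pmatrix}e_i^T,\qquad g(a_i)=-\omega_ie_i.$$

During this cycle, the step from a point $x$ of the segment and its predicted reduction satisfy

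$$d=\frac1{D_i}\Big(\omega_i\frac{P(x)}{P(a_i)}+\sigma_iH(x)\Big)e_i,\qquad Pred\le2D_i\|d\|^2. \tag{17}$$

By (i), the first $j$ steps given by (17) follow (13), and so they end at $b_{i,1}$. By (16), the step from $b_{i,l}$ is $L_ie_i$ for $1\le l\le q-1$. After $j+q-1=t$ steps we reach $a_{i+1}$. It remains to check that all these steps have ratio at least 1.

For $0\le l\le j-2$, the step from age $l$ has

$$Ared\ge\eta_i(z_{i,l+1}^2-z_{i,l}^2)\ge\eta_i\|d\|^2\ge Pred$$

by (ii). Each remaining step has length at most $L_i$, and by (iv) it has

$$Ared\ge\tau_i-2\omega_iz_{i,j-1}-\eta_iz_{i,j-1}^2\ge2D_iL_i^2\ge Pred.$$

All the steps are nonzero, so the algorithm does not stop. Cycle $i+1$ starts at $a_{i+1}$ with $\mu_{k_{i+1}}=\bar\mu_{i+1}$. This completes the induction and proves (a) and (b).

The iterates of age at least $j$ are the points $b_{i,l}$ with $1\le l\le q-1$. Near each of them $f-f^0$ is constant, so $g=\frac12\nabla f^0=(0,1)^T$. This proves (c). These points accumulate at $(0,l\ell)^T$, $1\le l\le q-1$, where $g=(0,1)^T$ by continuity. ∎

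For example, take $t=10$. If $\delta=0.7$, then $j=4$, and six of every ten iterates have a gradient of norm one. If $\delta=1$, nine of every ten do.

## IV. The number of iterates with a large gradient

Fix the parameters of Algorithm 1. Let $\mathcal P(K)$ consist of all pairs $(F,x_1)$, in any dimension, for which (1) is solvable and Assumption 2.1 holds. Define

$$\mathcal N_K(\epsilon)=\sup_{(F,x_1)\in\mathcal P(K)}\#\{k:\|g_k\|>\epsilon\}.$$

A finite bound on $\mathcal N_K(\epsilon)$ is a quantitative form of $g_k\to0$. We first prove an upper bound and then construct matching examples.

**Lemma 4.1:** Under Assumption 2.1, if $\delta\le\delta_t$, then $\lambda_k\le C$ for all $k$.

*Proof:* We have $\lambda_1\le\mu_1K^{2\delta}$. Let $\mu,\omega,\lambda$ be the values at the start of one cycle, and let $\mu',\omega',\lambda'$ be those at the start of the next.

Case 1: $\lambda\ge\Lambda$. After enlarging $\Lambda$ if necessary, Lemma 2.2 and (8) give

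$$\omega'\le(1+C/\lambda)\omega\le\omega/m_2,\qquad \mu'\le\max\{m_2\mu,\mu_0\}.$$

Hence $\lambda'\le\max\{\lambda,\mu_0K^{2\delta}\}$.

Case 2: $\lambda<\Lambda$. Put $N=2^{t-1}$. From (6), (8), (10) and $\omega\le(\lambda/\mu_0)^{1/\delta}$, we obtain

$$(\lambda')^{1/\delta}\le C\lambda^{1/\delta}\frac{\omega'}{\omega}\le C\big(\lambda^{1/\delta}+\lambda^{1/\delta-1}+\lambda^{N/\delta-(3N-1)/2}\big).$$

All three exponents are nonnegative because $\delta\le\delta_t\le1$. Hence $\lambda'\le C$.

The claim follows by induction over the cycles. ∎

**Theorem 4.1:** If $t\ge2$ and $\delta\le\delta_t$, then $\mathcal N_K(\epsilon)=O(\epsilon^{-2-\delta/\beta_{t-1}})$ as $\epsilon\to0$. If $t=1$, then $\mathcal N_K(\epsilon)=O(\epsilon^{-2}\log(1/\epsilon))$ for every $\delta\in(0,1]$.

*Proof:* Lemma 4.1 applies in both cases, since $\delta_1=1$. It suffices to count the cycles that contain an iterate with $\|g_k\|>\epsilon$.

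Consider first the cycles with $\omega_i>\epsilon/2$. If the first step is accepted, then $\Phi$ decreases by at least $c\epsilon^2$, by (7) and Lemma 4.1. This happens $O(\epsilon^{-2})$ times. If the first step is rejected, the point is unchanged and $\lambda$ is multiplied by $m_1$. Since $\mu_0(\epsilon/2)^\delta\le\lambda\le C$, an acceptance follows after $O(\log(1/\epsilon))$ rejections. These cycles therefore number $O(\epsilon^{-2}\log(1/\epsilon))$, which settles the case $t=1$.

In any other cycle that we must count, (8) gives $\|z_l\|\ge\epsilon/(4K^2)$ at some age $l\le t-1$. By (10) and (6), $\omega\ge c\epsilon^{1/\beta_{t-1}}$ and $\lambda\ge c\epsilon^{\delta/\beta_{t-1}}$. By (9), this cycle decreases $\Phi$ by at least $c\epsilon^{2+\delta/\beta_{t-1}}$. The total decrease is at most $K^2$, and the bound follows. ∎

For the lower bounds we use maps $F:R^2\to R^2$ that depend on only one coordinate, denoted by $y$. Algorithm 1 never changes the other coordinate.

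**Lemma 4.2:** Let finitely many nodes $y_0<y_1<\cdots$, at least two, carry values $V_l\in R^2$ with $\|V_l\|\le2$ and slopes $W_l\in R^2$. Suppose that every gap $h_l=y_{l+1}-y_l$ satisfies

$$h_l\le C_0,\qquad \|V_{l+1}-V_l\|\le C_0h_l^2,\qquad \|W_l\|+\|W_{l+1}\|\le C_0h_l. \tag{18}$$

Then the piecewise cubic Hermite interpolant extends to a map $F$ with $(F,x_1)\in\mathcal P(K)$ for every $x_1$. Here $K$ depends only on $C_0$.

*Proof:* On each gap, the second derivative of the cubic has norm at most

$$6\|V_{l+1}-V_l\|/h_l^2+4(\|W_l\|+\|W_{l+1}\|)/h_l\le10C_0.$$

Together with (18), this bounds the first derivative and the values. Add a node with zero value and zero slope at distance 1 from each end, interpolate in the same way, and extend by zero. The resulting map is $C^1$ and has the required bounds. ∎

We next prescribe the data of one cycle. In the rest of this section, the constants in the constructions depend only on the parameters of the algorithm. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

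Let $\omega>0$, let $\lambda>0$ be small, and let $\Delta_0\le\dots\le\Delta_{t-1}\le1$ with $\Delta_0\asymp\omega/\lambda$. Suppose that one of the following holds:

(I) $\sigma=0$, and all the $\Delta_l$ are equal;

(II) $\sigma=\sqrt\lambda=O(\Delta_0)$, and $\sigma\Delta_l=O(\Delta_{l-1}^2)$ for $1\le l\le t-1$.

Start from a node $y_0$ and a level $E_0\in[1,2]$. Put $H_0=H_t=0$ and $H_l=\sigma\Delta_l$ for $1\le l\le t-1$. Put

$$W_0=-(\omega/\sqrt{E_0},\ \sigma)^T,\qquad D=\|W_0\|^2+\lambda,$$

and define successively

$$\begin{aligned}&P_l=\sqrt{E_l-H_l^2},\qquad V_l=(P_l,H_l)^T&&(0\le l\le t),\\ &h_l=\frac{\omega P_l/P_0+\sigma H_l}{D},\quad y_{l+1}=y_l+h_l,\quad E_{l+1}=E_l-(D+\lambda)h_l^2&&(0\le l<t).\end{aligned} \tag{19}$$

**Lemma 4.3:** For small $\lambda$, the data (19) are well defined, $h_l\asymp\Delta_l$, $W_0=O(\Delta_0)$ and $E_0-E_t=O(\lambda\Delta_{t-1}^2)$. They satisfy (18) with $C_0=O(1)$ for any slopes $W_l=O(\Delta_{l-1})$, $1\le l\le t$. On any interpolant of these data, a cycle that starts at $y_0$ with parameter $\lambda$ has initial gradient norm $\omega$, visits $y_1,\dots,y_t$, and has all ratios equal to 1.

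*Proof:* We have $\omega=O(\lambda\Delta_0)$, so $D\asymp\lambda$ and $W_0=O(\Delta_0)$. By induction on $l$, we have $E_l=E_0-O(\lambda)$, $P_l\asymp1$ and $h_l\asymp\Delta_l$. Thus $E_l-E_{l+1}=O(\lambda\Delta_l^2)$.

Both $H_l$ and $H_{l+1}$ are $O(\Delta_l^2)$, so $V_{l+1}-V_l=O(\Delta_l^2)$. This proves (18).

Finally, $|W_0^TV_0|=\omega$, and the step (2) from $y_l$ is $-W_0^TV_l/D=h_l$. By (7), its predicted reduction is $(D+\lambda)h_l^2=\|V_l\|^2-\|V_{l+1}\|^2$, which is also its actual reduction. ∎

**Theorem 4.2:** Let $t\ge2$. There is $K_0$, depending only on the parameters of Algorithm 1, such that the following hold for every $K\ge K_0$, already with $n=2$.

(a) If $\delta\le\delta_t$, then $\mathcal N_K(\epsilon)\ge c\,\epsilon^{-2-\delta/\beta_{t-1}}$ for all small $\epsilon$.

(b) If $\delta>\delta_t$, then $\mathcal N_K(1/2)=\infty$.

*Proof:* (a) Write $\beta=\beta_{t-1}>0$ and define $\omega$ by $\omega^\beta=2\epsilon$. Put

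$$\Delta_l=\omega^{\beta_{l+1}}\quad(0\le l\le t-2),\qquad \Delta_{t-1}=\omega^\beta.$$

In cycle $i$, use $\lambda=\bar\mu_i\omega^\delta$, where $\bar\mu_i\in[\mu_0,\mu_1]$ is given by the formula in (15).

If $\delta\le\frac23$, take $\sigma=0$, so that (I) holds. If $\delta>\frac23$, take $\sigma=\sqrt\lambda$. Then $\sigma=O(\Delta_0)$, because $\delta/2>1-\delta$. The rest of (II) follows from (5) for $l\le t-2$, and from $\Delta_{t-1}=\Delta_{t-2}$ for $l=t-1$.

Start at level 2 and join copies of (19), taking the last node and level of each as the first of the next. In each copy, put $W_{t-1}=(-\omega^\beta/P_{t-1},0)^T$. Give slope zero to the other interior nodes and to the final node of the whole chain. All slopes are admissible in Lemma 4.3.

Each copy lowers the level by $O(\omega^{\delta+2\beta})$. We can therefore join at least $c\,\omega^{-\delta-2\beta}$ copies while the level stays above 1. Lemma 4.2 gives an interpolant whose constant is independent of $\epsilon$.

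Start Algorithm 1 at the first node. By Lemma 4.3 and induction, it follows the nodes with $\mu_{k_i}=\bar\mu_i$. In each cycle, the iterate of age $t-1$ has gradient norm $|W_{t-1}^TV_{t-1}|=2\epsilon$. This proves (a).

(b) Here rejected steps first make $\mu$ very large, and one cycle then moves to a region with a large gradient. For a large integer $M$, put

$$\mu^*=m_1^M\mu_1,\qquad \omega=(\mu^*)^{-1/(\delta-\delta_t)},\qquad \lambda=\mu^*\omega^\delta=\omega^{\delta_t}.$$

Let $\beta_l^*$ be the value of $\beta_l$ at the exponent $\delta_t\in(\frac23,1)$. Put $\Delta_l=\omega^{\beta^*_{l+1}}$ for $0\le l\le t-1$, and $\sigma=\sqrt\lambda$. By (5), condition (II) holds. Moreover, $\Delta_{t-1}=1$, and $\Delta_1/\Delta_0\to\infty$ as $M\to\infty$.

Take one copy of (19) with $y_0=0$, $E_0=2$, $W_1=\dots=W_{t-1}=0$ and $W_t=(-1,0)^T$. Add the two nodes

$$y^-=\frac{\omega}{\|W_0\|^2+\lambda/m_1},\qquad y^+=\frac{\omega}{\|W_0\|^2},$$

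each with value $V_0$ and slope zero. Also add the node $y_t+\frac14$, with value $V_t+\frac14W_t$ and slope $W_t$.

Since $\|W_0\|^2/\lambda\to1$, the quotients of $y_1,y^-,y^+,y_2$ by $\Delta_0=\omega/\lambda$ tend respectively to

$$\frac12,\qquad \frac{m_1}{m_1+1},\qquad 1,\qquad \infty.$$

Thus $y^-$ and $y^+$ split $[y_1,y_2]$ into gaps of orders $\Delta_0$, $\Delta_0$ and $\Delta_1$. Since $V_1-V_0=O(\Delta_0^2)$ and $V_2-V_0=O(\Delta_1^2)$, condition (18) still holds with a constant independent of $M$. The interpolant of Lemma 4.2 equals $V_0$ on $[y^-,y^+]$. On $Y=[y_t,y_t+\frac14]$ it equals $(P_t-(y-y_t),0)^T$, where $1\le P_t\le\sqrt2$ for large $M$.

Start Algorithm 1 at $y_0$. For $0\le m<M$, the trial point with $\mu=m_1^m\mu_1$ is

$$\omega/(\|W_0\|^2+m_1^{m-M}\lambda)\in[y^-,y^+].$$

Its actual reduction is zero, so it is rejected. After these $M$ rejections, the LM parameter equals $\lambda$. The cycle of Lemma 4.3 then runs, and it ends at $y_t$ with $\mu\ge m_2^t\mu^*$.

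Fix any positive integer $Q$. On $Y$ we have $\frac34\le\|g\|=\|F\|\le\sqrt2$. During the next $Q$ iterations, as long as the iterates stay in $Y$, we have $\lambda_k\ge\frac34m_2^{t+Q}\mu^*$. Each of these steps is therefore positive and at most $2m_2^{-t-Q}/\mu^*$. For large $M$, the $Q$ steps have total length below $\frac14$, so the iterates do stay in $Y$.

We obtain $Q$ iterates with $\|g_k\|\ge\frac34$, on a problem whose constant is independent of $Q$. This proves (b). ∎

Theorems 2.1, 3.1, 4.1 and 4.2 together establish Table I. For every $t\ge2$, the exponent $2+\delta/\beta_{t-1}$ increases with $\delta$ on $(0,\delta_t]$. It equals 3 at $\delta=\frac12$, the value used in the experiments of [14], and 4 at $\delta=\frac23$. At $\delta=\delta_t$, (5) gives $\beta_{t-1}=\delta/4$, so the exponent is 6. Beyond this point no uniform bound exists.

## V. Conclusions

For a bounded and Lipschitz continuous Jacobian and $t\ge2$, the lower limit in the global convergence theorem of [14] can be replaced by a limit exactly when $\delta<\delta_{t-1}$. A uniform bound on the number of iterates with a large gradient requires the stronger condition $\delta\le\delta_t$, and we have found its exact order. Both guarantees hold for every cap $t$ exactly when $\delta\le\frac23$. The examples are worst-case constructions for the iteration with zero tolerance, and we make no claim about how often this behaviour occurs in practice.

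Restricting $\delta$ has a local cost. For the scalar equation $F(x)=x$, all ratios equal 1 and

$$|x_{k_{i+1}}|=|x_{k_i}|\Big(\frac{\lambda_{k_i}}{1+\lambda_{k_i}}\Big)^t\sim\mu_0^t|x_{k_i}|^{1+t\delta}.$$

The order $t+1$ per Jacobian stated in [14, (81)] therefore requires $\delta=1$. On this equation, every $\delta$ that guarantees $g_k\to0$ gives an order below $1+t\delta_{t-1}$.

A small change relaxes the restriction. Suppose that a cycle is also ended whenever $\|G_k^TF_{k+1}\|>\omega_i$. Then every step satisfies $\|d_k\|\le\omega_i/\lambda_{k_i}\le\omega_i^{1-\delta}/\mu_0$. The proofs of Lemma 2.2 and Theorem 2.1(a) are unaffected by ending cycles early. By (8), the modified method satisfies $g_k\to0$ on every infinite run under Assumption 2.1, for all $\delta<1$ and all $t$.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531-547, 2005.

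[2] R. Behling, D.S. Gonçalves and S.A. Santos, "Local convergence analysis of the Levenberg-Marquardt framework for nonzero-residue nonlinear least-squares problems under an error bound condition," *J. Optim. Theory Appl.*, vol. 183, no. 3, pp. 1099-1122, 2019.

[3] E. Bergou, Y. Diouane and V. Kungurtsev, "Convergence and complexity analysis of a Levenberg-Marquardt algorithm for inverse problems," *J. Optim. Theory Appl.*, vol. 185, pp. 927-944, 2020.

[4] C. Cartis, N.I.M. Gould and Ph.L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, vol. 20, no. 6, pp. 2833-2852, 2010.

[5] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[6] J.Y. Fan, "A Shamanskii-like Levenberg-Marquardt method for nonlinear equations," *Comput. Optim. Appl.*, vol. 56, no. 1, pp. 63-80, 2013.

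[7] J.Y. Fan, J.C. Huang and J.Y. Pan, "An adaptive multi-step Levenberg-Marquardt method," *J. Sci. Comput.*, vol. 78, no. 1, pp. 531-548, 2019.

[8] S. Łojasiewicz, *Ensembles semi-analytiques*. IHES, Bures-sur-Yvette, 1965.

[9] W.F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," *Math. Program.*, vol. 147, pp. 253-276, 2014.

[10] M.J.D. Powell, "Convergence properties of a class of minimization algorithms," in *Nonlinear Programming 2*. Academic Press, 1975, pp. 1-27.

[11] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity," arXiv:2606.30202, 2026.

[12] K. Ueda and N. Yamashita, "On a global complexity bound of the Levenberg-Marquardt method," *J. Optim. Theory Appl.*, vol. 147, pp. 443-453, 2010.

[13] Y.X. Yuan, "An example of non-convergence of trust region algorithms," in *Advances in Nonlinear Programming*. Kluwer, 1998, pp. 205-215.

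[14] M.L. Zeng and J.C. Zhou, "A new adaptive multi-step Levenberg-Marquardt method and its improved convergence results," 2025.
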